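\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rp}{\mathcal{R}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\yd}{y^{\delta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Range}{Rg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{alem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}

\title{Saturation of the iterated Arnoldi-Tikhonov method\\
with Neubauer's parameter choice rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

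\begin{abstract}
The Arnoldi-Tikhonov method with $i$ iterations was introduced in order to raise the
convergence rate from $\delta^{2/3}$ to $\delta^{2i/(2i+1)}$, where $\delta$ is the noise
level. Its parameter choice rule treats the Arnoldi approximation error as additional
noise. We determine, up to constant factors, the worst-case error of the method with this
rule, in exact arithmetic and with the best number of Arnoldi steps. For no compact
operator of infinite rank and no nonzero solution is this error $O(\delta^{2i/(4i+1)})$. If
the solution lies in the range of the adjoint, then the best possible rate is
$\delta^{i/(2i+1)}$. Both bounds are sharp. For self-adjoint operators with polynomially or
exponentially decaying eigenvalues, the order of convergence is at most $1/4$, however many
iterations are used, and it tends to zero as the solution becomes smoother.
\end{abstract}

\section{Introduction}
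Let $T$ be a compact linear operator of infinite rank on a separable Hilbert space $\X$.
We consider a solvable equation
\begin{equation}\label{eq}
Tx=y,\qquad y\neq0,
\end{equation}
and wish to approximate its solution of minimal norm, $\xd$, from data $\yd$ such that
\begin{equation}\label{noise}
\|y-\yd\|\le\delta .
\end{equation}
The problem is ill-posed. A regularization method is judged by its largest error over all
data that satisfy~\eqref{noise}, and the fastest decay that this error can have as
$\delta\searrow0$ is called the \emph{saturation rate} of the method. The saturation rate is
$\delta^{2/3}$ for Tikhonov regularization and $\delta^{2i/(2i+1)}$ for its $i$-fold
iteration; see \cite[Chapter~5]{EHN} and \cite{N97}.

Arnoldi-Tikhonov methods~\cite{CMRS} save work by replacing $T$ with an operator
$T^{(\ell)}$ of low rank, obtained from $\ell$ steps of the Arnoldi process started at
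$\yd$. Ramlau and Reichel~\cite{RR} regard $h_\ell=\|T-T^{(\ell)}\|$ as an error in the
operator. They choose the regularization parameter by a rule of Neubauer~\cite{N88}, which
sets a weighted residual norm equal to $Eh_\ell+C\delta$, and they obtain the rate
$O(\delta^{2/3})$ for the discretized problem, provided that $h_\ell\sim\delta$. Bianchi,
Donatelli, Furch\`i, and Reichel~\cite{BDFR} introduced the iterated Arnoldi-Tikhonov (iAT)
method in order to pass this barrier. Under the same proviso, and for discrete solutions of
the form $T^*Tw$, they state the rate $O(\delta^{2i/(2i+1)})$. They later carried the
analysis over to Golub-Kahan bidiagonalization~\cite{BDFR2}.

The Krylov subspace depends on the noise, so the proviso is not under the control of the
user. It is classical that a Krylov method can miss part of the spectrum, and estimates for
Krylov low-rank approximations therefore impose conditions on the initial vector and on the
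spectral gaps; see, e.g.,~\cite{Jia,MMM}. Caruso and Michelangeli~\cite{CM} show by
examples that an arbitrarily small perturbation of the data can decide whether the solution
lies in the closed Krylov subspace. We are not aware of earlier work that determines the
effect of these phenomena on the convergence rates of the methods
in~\cite{RR,BDFR,BDFR2}.

The aim of this paper is to find the saturation rate of the iAT method with the parameter
choice rule of~\cite{BDFR}. We grant the method the best $\ell$ for each data vector, and we
show the following.
\begin{itemize}
\item Up to constant factors, the worst-case error is given by a formula that involves the
invariant subspaces of $T$ (Theorem~\ref{thm:exact}).
\item For no problem~\eqref{eq} can $h_\ell=O(\delta)$ be achieved for all
data~\eqref{noise}, and for no problem is the worst-case error $O(\delta^{2i/(4i+1)})$. In
particular, no number of iterations restores the rate $\delta^{2/3}$. If
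$\xd\in\Range(T^*)$, as is the case when $\xd=T^*Tw$, then the best possible rate is
$\delta^{i/(2i+1)}$, the square root of the rate above. Both bounds are sharp
(Theorem~\ref{thm:sat} and Proposition~\ref{prop:sharp}).
\item Let $T$ be self-adjoint, with singular values $\sigma_j$. The order of convergence is
at most $1/4$ if $\sigma_j\asymp e^{-sj}$, and at most $(1+\sqrt{1+1/(2s)})^{-2}$ if
$\sigma_j\asymp j^{-s}$, even if $i$ is chosen optimally for each data vector. These orders
are attained by suitable solutions when the eigenvalues are simple and $i$ is large enough
(Theorem~\ref{thm:sa}).
\item For these operators on a real space, the bound $1/4$ holds almost surely along a
single, nearly white, Gaussian noise direction, if $\xd$ has finite positive smoothness and
no vanishing Fourier coefficient (Theorem~\ref{thm:rand}).
\end{itemize}
The last two results also hold for the Golub-Kahan variant, without self-adjointness
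(Corollary~\ref{cor:gk}).

Our results assume exact arithmetic and concern rules that contain the term $Eh_\ell$. They
do not apply to rules without this term, such as the alternative rule
in~\cite[Section~6]{BDFR2}. They are compatible with estimates that are conditional on
$h_\ell\sim\delta$, and they show what remains of such estimates when that condition is
removed.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:iAT} recalls the iAT method and
bounds its error from both sides. The saturation results are proved in
Section~\ref{sec:sat} and applied to model problems in Section~\ref{sec:ex}.
Section~\ref{sec:end} contains final comments. The proofs of the auxiliary results are
collected in Appendix~\ref{sec:app}.

\section{Preliminary notations and assumptions}\label{sec:pre}
The space $\X$ may be real or complex. Subspaces are closed, and $P_M$ is the orthogonal
projector onto $M$. We write $f\asymp g$ if $f/g$ lies between two positive constants. The
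nonzero singular values of $T$ are $\sigma_1\ge\sigma_2\ge\dots$. The method is compatible
with rescaling of $T$ and of $\xd$. Except in explicit examples, where only the constants
are affected, we therefore assume that
\begin{equation}\tag{H1}\label{H1}
\|T\|=\|\xd\|=1 .
\end{equation}
The \emph{order} of a bounded function $f\ge0$ is
\[
\ord f\coloneqq\sup\{r\ge0 : f(t)=O(t^r)\text{ as }t\searrow0\}.
\]
Let $\tau(t)$ be the norm of the component of $\xd$ in the spectral subspace of $T^*T$ for
the interval $[0,t^2]$. We call $p\coloneqq\ord\tau\in[0,\infty]$ the \emph{smoothness
index} of $\xd$. It equals the supremum of all $2\nu$ such that
$\xd\in\Range((T^*T)^\nu)$.

For $i\in\N$, the usual error bound for iterated Tikhonov regularization at noise level
$t$, with the best parameter, is of the size
\[
\psi_i(t)\coloneqq\inf_{\alpha>0}\Bigl\{b(\alpha)+\frac{t}{\sqrt\alpha}\Bigr\},
\qquad b(\alpha)\coloneqq\|\alpha^i(T^*T+\alpha I)^{-i}\xd\| .
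\]
The function $\psi_i$ is nondecreasing and concave, hence subadditive, and $\psi_i\le1$.
Throughout the paper,
\[
q\coloneqq\frac{2i}{2i+1}.
\]
The following facts belong to the classical theory~\cite{EHN,N97}. A short proof is
included in Appendix~\ref{app:psi}.

\begin{lem}\label{lem:psi}
\begin{enumerate}
\item[(a)] For $0<t\le1$ and $s>0$, we have $\psi_i(t)\ge2^{-i}t^q$ and
$\psi_i(t)\ge2^{-i}\min\{\tau(s),t/s\}$.
\item[(b)] If $\tau(t)=O(t^s)$ with $0<s<2i$, then $\psi_i(t)=O(t^{s/(s+1)})$. If
$\xd\in\Range((T^*T)^i)$, then $\psi_i(t)=O(t^q)$.
\item[(c)] If $\liminf_{t\searrow0}t^{-q}\psi_i(t)<\infty$, then $\xd\in\Range((T^*T)^i)$.
\end{enumerate}
\end{lem}

\section{The iterated Arnoldi-Tikhonov method}\label{sec:iAT}
\subsection{Definition of the method and of its worst-case error}
We apply the method to the operator itself; matrices are discussed in
Remark~\ref{rmk:mat}. Let $P_\ell$ be the orthogonal projector onto the Krylov subspace
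\[
\K_\ell(T,\yd)=\spn\{\yd,T\yd,\dots,T^{\ell-1}\yd\}.
\]
The Arnoldi approximation and its error are
\[
T^{(\ell)}\coloneqq TP_\ell,\qquad h_\ell\coloneqq\|T-T^{(\ell)}\| .
\]
In terms of the Arnoldi decomposition, $T^{(\ell)}=V_{\ell+1}H_{\ell+1,\ell}V_\ell^*$. If
the process breaks down, then $P_\ell$ is constant from that step on. The iAT solution is
\begin{equation}\label{iAT}
x_i^{\delta,\ell}\coloneqq\sum_{k=1}^i\alpha^{k-1}
(T^{(\ell)*}T^{(\ell)}+\alpha I)^{-k}T^{(\ell)*}\yd ,
\end{equation}
where $\alpha>0$ solves
\begin{equation}\label{rule}
\alpha^{2i+1}\bigl\langle(T^{(\ell)}T^{(\ell)*}+\alpha I)^{-2i-1}\Rp_\ell\yd,
\Rp_\ell\yd\bigr\rangle=(Eh_\ell+C\delta)^2
\end{equation}
and $\Rp_\ell$ is the orthogonal projector onto $\Range(T^{(\ell)})$. There is exactly one
root if $Eh_\ell+C\delta<\|\Rp_\ell\yd\|$. Otherwise there is none, and we put
$\alpha=\infty$ and $x_i^{\delta,\ell}=0$. The constants are fixed and satisfy
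\begin{equation}\tag{H2}\label{H2}
C\ge1,\qquad E\ge\|\xd\| .
\end{equation}
This covers the choice $C=1$, $E=\|\xd\|$ of~\cite{BDFR} and the larger constants
of~\cite{RR}. We study the worst-case errors
\[
\E_i(\delta)\coloneqq\sup_{\|\yd-y\|\le\delta}\ \inf_{\ell\in\N}
\|x_i^{\delta,\ell}-\xd\|,\qquad
\E_\infty(\delta)\coloneqq\sup_{\|\yd-y\|\le\delta}\ \inf_{\ell,i\in\N}
\|x_i^{\delta,\ell}-\xd\| .
\]
A lower bound for $\E_i$ applies to every way of selecting $\ell$, and a lower bound for
$\E_\infty$ applies to every way of selecting both $\ell$ and $i$.

\subsection{Two-sided error bounds}
The rule~\eqref{rule} allows for a perturbation of size $h_\ell$. The next result shows
that the corresponding loss of accuracy really occurs.

\begin{prop}\label{prop:two}
Assume \eqref{H1} and \eqref{H2}. There are constants $K,c>0$ that depend only on $i$, $E$,
and $C$, and a constant $c'>0$ that depends only on $E$, such that for all
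data~\eqref{noise} and all $\ell$,
\begin{equation}\label{up}
h_\ell\le\|x_i^{\delta,\ell}-\xd\|\le K\psi_i(h_\ell+\delta).
\end{equation}
If, in addition, $\|\yd-y\|\le h_\ell$, then
\begin{align}
\|x_i^{\delta,\ell}-\xd\|&\ge c\,\psi_i(h_\ell+\delta),\label{low}\\
\|x_i^{\delta,\ell}-\xd\|&\ge c'\,\frac{\min\{\tau(t),h_\ell/t\}}{\sqrt{\log(2/h_\ell)}}
\qquad\text{for all }t>0.\label{lowu}
\end{align}
\end{prop}

\begin{proof}
The lower bounds are immediate if $\alpha=\infty$, since the error then equals $1$.
Otherwise they follow from Lemma~\ref{alem:low}. The upper bound is Lemma~\ref{alem:up}.
\end{proof}

\section{Saturation results}\label{sec:sat}
\subsection{The exact size of the worst-case error}
For a subspace $M$ with $TM\subset M$, define
\[
h_M\coloneqq\|T(I-P_M)\|,\qquad \delta_M\coloneqq\dist(y,M),\qquad
d_M\coloneqq\dist(\xd,M).
\]
If the data are $P_My$, then the Arnoldi process never leaves $M$. The noise level needed
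for this is small: invariance gives $(I-P_M)y=(I-P_M)T(I-P_M)\xd$, and therefore
\begin{equation}\label{key}
\delta_M\le h_M\,d_M .
\end{equation}
Moreover, since $\|(I-P_M)T^*\|=h_M$,
\begin{equation}\label{key2}
d_M\le\|\xd-T^*w\|+h_M\|w\|\qquad\text{for all }w\in\X .
\end{equation}
The largest approximation error that noise of level $\delta$ can enforce in this way is
\[
h_*(\delta)\coloneqq\sup\{h_M : TM\subset M,\ \delta_M\le\delta\}.
\]

\begin{teo}\label{thm:exact}
Let \eqref{H2} hold and let $i\in\N$. Then, for all $\delta>0$,
\[
\E_i(\delta)\asymp\psi_i\bigl(\delta+\|\xd\|\,h_*(\delta)\bigr),
\]
with constants that depend only on $i$, $C$, and $E/\|\xd\|$.
\end{teo}

\begin{proof}
We may assume \eqref{H1}. Let $M$ be invariant with $\delta_M\le\delta$, and take
$\yd=P_My$. Then $\K_\ell(T,\yd)\subset M$ for all $\ell$. By~\eqref{key},
$h_\ell\ge h_M\ge\delta_M=\|\yd-y\|$. Hence \eqref{low} gives
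$\E_i(\delta)\ge c\,\psi_i(\delta+h_M)$, and we take the supremum over $M$.

Conversely, let $\yd$ satisfy~\eqref{noise}, and let $M$ be the closure of
$\bigcup_\ell\K_\ell(T,\yd)$. This subspace is invariant and $\delta_M\le\delta$. Since
$P_\ell\to P_M$ pointwise and $T^*$ is compact, we have $\|(P_M-P_\ell)T^*\|\to0$. Thus
$h_\ell\to h_M\le h_*(\delta)$, and the upper bound follows from~\eqref{up}.
\end{proof}

The choice $\yd=P_My$ also gives $x_i^{\delta,\ell}\in M$. Together with~\eqref{up}, this
shows that
\begin{equation}\label{triv}
\E_i(\delta)\ge\E_\infty(\delta)\ge\max\{d_M,h_M\}\qquad\text{whenever }
\delta_M\le\delta .
\end{equation}

For a self-adjoint operator, let $v_j$ be orthonormal eigenvectors with
$Tv_j=\pm\sigma_jv_j$, and put $x_j\coloneqq\langle\xd,v_j\rangle$. If $\yd\perp v_j$, then
all Krylov subspaces are orthogonal to $v_j$, so that
\begin{equation}\label{miss}
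\langle\yd,v_j\rangle=0\quad\Longrightarrow\quad h_\ell\ge\sigma_j\ \text{ for all }\ell .
\end{equation}
If the nonzero eigenvalues are simple, then the projector onto $v_j$ is a norm limit of
polynomials in $T$. An invariant subspace therefore either contains $v_j$ or is orthogonal
to it. In this case, with $\max\emptyset=0$,
\begin{equation}\label{simple}
\lim_{\ell\to\infty}h_\ell=\max\{\sigma_j:\langle\yd,v_j\rangle=0\},\qquad
h_*(\delta)=\max\{\sigma_j:\sigma_j|x_j|\le\delta\}.
\end{equation}

\subsection{General compact operators}
A general compact operator may have no eigenvectors. Nevertheless, there always are
invariant subspaces with $h_M>0$ that come arbitrarily close to $y$. We derive this from
the Aronszajn-Smith theorem in Lemma~\ref{alem:inv}. It leads to our main result.

\begin{teo}\label{thm:sat}
Let $T$ be any compact operator of infinite rank, let $\xd\ne0$, let $i\in\N$, and
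let~\eqref{H2} hold. Then
\begin{equation}\label{sat1}
\limsup_{\delta\searrow0}\frac{h_*(\delta)}{\delta}=\infty,\qquad
\limsup_{\delta\searrow0}\frac{\E_i(\delta)}{\delta^{2i/(4i+1)}}=\infty,\qquad
\limsup_{\delta\searrow0}\frac{\E_\infty(\delta)}{\delta^{1/2}}>0 .
\end{equation}
If $\xd\in\Range(T^*)$, then also
\begin{equation}\label{sat2}
\limsup_{\delta\searrow0}\frac{h_*(\delta)}{\delta^{1/2}}>0,\qquad
\limsup_{\delta\searrow0}\frac{\E_i(\delta)}{\delta^{i/(2i+1)}}>0 .
\end{equation}
\end{teo}

\begin{proof}
By Lemma~\ref{alem:inv}, there is a sequence of invariant subspaces $M$ with $h_M>0$ and
$\delta_M\to0$. All limits and $O$-terms that involve $M$ refer to this sequence. If some
$\delta_M$ vanishes, then $h_*$, $\E_i$, and $\E_\infty$ are bounded below by $h_M$, see
\eqref{triv}, and all claims hold. We may thus assume that $\delta_M>0$, and hence
$d_M>0$.

Suppose that $h_*(\delta)=O(\delta)$. Then $h_M=O(\delta_M)$, so $d_M$ stays away from zero
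by~\eqref{key}. On the other hand, $h_M\to0$ and $\xd\in\overline{\Range(T^*)}$, so
$d_M\to0$ by~\eqref{key2}. This contradiction proves the first relation in~\eqref{sat1}.
The third one holds because \eqref{triv} and \eqref{key} give
$\E_\infty(\delta_M)\ge(h_Md_M)^{1/2}\ge\delta_M^{1/2}$.

If $\xd=T^*w$, then \eqref{key} and \eqref{key2} yield $\delta_M\le\|w\|h_M^2$. By
Theorem~\ref{thm:exact} and Lemma~\ref{lem:psi}(a),
\begin{equation}\label{chain}
\E_i(\delta_M)\ge c\,\psi_i(h_M)\ge2^{-i}c\,h_M^{q}.
\end{equation}
These two inequalities prove~\eqref{sat2}.

Finally, let $r\coloneqq q/(1+q)=2i/(4i+1)$, and suppose that $\E_i(\delta)=O(\delta^r)$.
Then $h_M\to0$ by~\eqref{triv}. From \eqref{triv} and \eqref{key} we get
$d_M=O(h_M^rd_M^r)$, that is, $d_M=O(h_M^q)$. Consequently $\delta_M=O(h_M^{1+q})$, and
\eqref{chain} gives
\[
\psi_i(h_M)=O(\delta_M^r)=O(h_M^q).
\]
By Lemma~\ref{lem:psi}(c), $\xd\in\Range((T^*T)^i)\subset\Range(T^*)$. Thus \eqref{sat2}
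applies. It contradicts $\E_i(\delta)=O(\delta^r)$, because $r>i/(2i+1)$.
\end{proof}

Neither of the two exponents for $\E_i$ can be lowered.

\begin{prop}\label{prop:sharp}
Let \eqref{H2} hold.
\begin{enumerate}
\item[(a)] Let $i\in\N$, and let $g\colon(0,1]\to[1,\infty)$ satisfy $g(\delta)\to\infty$
as $\delta\searrow0$. There are a compact self-adjoint operator of infinite rank and
$\xd\ne0$ such that $\E_i(\delta)=O(g(\delta)\,\delta^{2i/(4i+1)})$.
\item[(b)] There are a compact operator $T$ of infinite rank and a right singular vector
$\xd$ of $T$ such that $\E_i(\delta)=O(\delta^{i/(2i+1)})$ for every $i\in\N$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $r=q/(1+q)$. We take $Tv_j=\sigma_jv_j$ and $x_j=\sigma_j^q$, and we put
$\delta_j\coloneqq\sigma_jx_j$, so that $\delta_j^r=\sigma_j^q$. Let $\sigma_1=1$. Given
$\sigma_1,\dots,\sigma_j$, define
\[
B_j\coloneqq3+\Bigl(\sum_{k\le j}\sigma_k^{-4i}x_k^2\Bigr)^{1/2},
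\]
choose $t_j\in(0,1]$ with $g\ge B_j$ on $(0,t_j]$, and then choose $\sigma_{j+1}>0$ so small
that $\sigma_{j+1}^q\le\sigma_j^q/2$ and $B_j\sigma_{j+1}^q\le t_j^r$.

We have $\tau(t)\le2t^q$, so $\psi_i(\delta)=O(\delta^r)$ by Lemma~\ref{lem:psi}(b). Let
$\delta_{j+1}\le\delta<\delta_j$. Then $h_*(\delta)=\sigma_{j+1}$ by~\eqref{simple}. Since
$b(\alpha)\le(B_j-3)\alpha^i+2\sigma_{j+1}^q$, the choice
$\alpha=\sigma_{j+1}^{2/(2i+1)}$ gives
\[
\psi_i(h_*(\delta))\le B_j\sigma_{j+1}^q=B_j\delta_{j+1}^r\le g(\delta)\delta^r .
\]
The last step uses $g(\delta)\ge B_j$ if $\delta\le t_j$, and
$B_j\delta_{j+1}^r\le t_j^r$ if $\delta>t_j$. Theorem~\ref{thm:exact} and the subadditivity
of $\psi_i$ yield the claim.

(b) Let $e_0,e_1,\dots$ be an orthonormal basis of $\X$, and define
\[
Te_0=e_0,\qquad Te_j=2^{-j}(e_0+e_j),\quad j\ge1 .
\]
Then $T^*T=aa^*+\operatorname{diag}(0,4^{-1},4^{-2},\dots)$ with $a=(2^{-j})_{j\ge0}$. Its
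largest eigenvalue $\mu$ exceeds $1$, and the eigenvalue equation shows that an associated
eigenvector is
\[
\xd=\frac{e_0}{\mu}+\sum_{j\ge1}\frac{2^{-j}}{\mu-4^{-j}}\,e_j .
\]
All coordinates of $y=T\xd$ are positive, and $\langle y,e_j\rangle\ge4^{-j}/\mu$ for
$j\ge1$.

The vectors $f_0=e_0$ and $f_j=e_j-e_0/(2^j-1)$, $j\ge1$, satisfy $Tf_j=2^{-j}f_j$, and the
map $e_j\mapsto f_j$ extends to a bounded operator with a bounded inverse. Hence $T$ is
similar to a self-adjoint diagonal operator with simple nonzero eigenvalues. Every invariant
subspace $M$ therefore is the closed span of some of the $f_j$. If $f_0\notin M$, then $M$ is
orthogonal to $e_0+\sum_{j\ge1}e_j/(2^j-1)$. This vector is not orthogonal to $y$, so
$\delta_M$ exceeds a fixed positive number. If $f_j\notin M$ for some $j\ge1$, then
$M\perp e_j$ and $\delta_M\ge4^{-j}/\mu$.

Let $\delta$ be small, and let $J$ be the least index with $4^{-J}\le\mu\delta$. Every
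invariant $M$ with $\delta_M\le\delta$ contains $f_0,\dots,f_{J-1}$, and hence
$e_0,\dots,e_{J-1}$. Thus
\[
h_*(\delta)^2\le\sum_{j\ge J}\|Te_j\|^2\le3\mu\delta .
\]
The claim follows from Theorem~\ref{thm:exact} and Lemma~\ref{lem:psi}(b).
\end{proof}

\begin{rmk}\label{rmk:mat}
Theorem~\ref{thm:exact} does not use that the rank is infinite. It holds for a matrix $T_n$
of order $n$, with constants that are independent of $n$. Let $T_n$ be nonsingular and
normalized by~\eqref{H1}, and let $\lambda$ be one of its eigenvalues in the scalar field.
If $M$ is the orthogonal complement of an associated left eigenvector, then $h_M>0$ and
$\delta_M\le|\lambda|$. By \eqref{key}, \eqref{triv}, and \eqref{chain}, there is a
$\delta\in(0,|\lambda|]$ with $\E_i(\delta)\ge c\,\delta^{2i/(4i+1)}$, where $c>0$ depends
only on $i$, $E$, and $C$. Hence, for discretizations with eigenvalues that tend to zero, no
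larger exponent can hold uniformly in $n$.
\end{rmk}

\subsection{Self-adjoint operators}
The spectrum in Proposition~\ref{prop:sharp}(a) has very large gaps. We now exclude such
gaps by assuming that
\begin{equation}\tag{H3}\label{H3}
\lim_{j\to\infty}\frac{\log\sigma_{j+1}}{\log\sigma_j}=1
\qquad\text{and}\qquad
\kappa\coloneqq\lim_{j\to\infty}\frac{\log j}{2\log(1/\sigma_j)}
\ \text{ exists and is finite.}
\end{equation}
This holds with $\kappa=1/(2s)$ if $\sigma_j\asymp j^{-s}$, and with $\kappa=0$ if
$\sigma_j\asymp\exp(-sj^\gamma)$, where $s,\gamma>0$. The second condition means that
$j^{-1/2}=\sigma_j^{\kappa+o(1)}$. For $i\in\N\cup\{\infty\}$ and $0\le p<\infty$, let
\[
a_i(p)\coloneqq\frac{\min\{p,2i\}}{1+\min\{p,2i\}} .
\]
This is the order of convergence of iterated Tikhonov regularization without projection.

\begin{teo}\label{thm:sa}
Let $T$ be self-adjoint, let \eqref{H2} and \eqref{H3} hold, and let
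$i\in\N\cup\{\infty\}$. If $\xd$ has smoothness index $p<\infty$, then
\begin{equation}\label{sa}
\ord\E_i\le\frac{a_i(p)}{1+p+\kappa}\le\frac1{(1+\sqrt{1+\kappa})^2}\le\frac14 .
\end{equation}
If $p=\infty$, then $\ord\E_i=0$.

If the nonzero eigenvalues are simple and $|x_j|\asymp\sigma_j^pj^{-1/2}$ with
$0<p<\infty$, then $\xd$ has smoothness index $p$ and the first inequality in~\eqref{sa} is
an equality. So is the second one when $p=\sqrt{1+\kappa}\le2i$.
\end{teo}

\begin{proof}
Let $p<\infty$. Then $\tau(t)\le t^{p+o(1)}$, and there are $t_k\searrow0$ with
$\tau(t_k)=t_k^{p+o(1)}$. Let $m=m_k$ be the least index with $\sigma_m\le t_k^{1+p}$.
By~\eqref{H3}, $\sigma_m=t_k^{1+p+o(1)}$.

If $\kappa=0$, we put $j=j_k\coloneqq m$ and use that $|x_j|\le\tau(\sigma_m)$. If
$\kappa>0$, we let $j=j_k$ minimize $|x_j|$ over $m\le j<2m$. Then
$|x_j|\le m^{-1/2}\tau(\sigma_m)$, and $\sigma_j=\sigma_m^{1+o(1)}$ because
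$\sigma_n=n^{-1/(2\kappa)+o(1)}$. In both cases,
\begin{equation}\label{bad1}
\sigma_j=t_k^{1+p+o(1)},\qquad
|\langle y,v_j\rangle|=\sigma_j|x_j|\le\sigma_j^{1+p+\kappa+o(1)}\qquad(j=j_k).
\end{equation}

Suppose that $\yd\perp v_j$ and $\|\yd-y\|\le\min\{\delta,\sigma_j\}$. Then
$h_\ell\ge\sigma_j$ by~\eqref{miss}. Inequality~\eqref{lowu} with $t=t_k$ shows that the
error is at least
\[
c'\,\frac{\min\{\tau(t_k),\sigma_j/t_k\}}{\sqrt{\log(2/\sigma_j)}}
=\sigma_j^{p/(1+p)+o(1)},
\]
for every $\ell$ and every number of iterations. For a fixed finite $i$, the error also is at
least $2^{-i}c\,\sigma_j^q$, by \eqref{low} and Lemma~\ref{lem:psi}(a). Therefore
\begin{equation}\label{bad2}
\inf_\ell\|x_i^{\delta,\ell}-\xd\|\ge\sigma_j^{a_i(p)+o(1)}\qquad(j=j_k),
\end{equation}
where the $o(1)$-term does not depend on $\yd$ or $\delta$. For $i=\infty$, the infimum is
also taken over the number of iterations.

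We apply this to $\yd=y-\langle y,v_j\rangle v_j$ and
$\delta=\max\{\sigma_j|x_j|,\sigma_j^{1+p+\kappa}\}=\sigma_j^{1+p+\kappa+o(1)}$, and we
obtain the first inequality in~\eqref{sa}. The second one, with its case of equality,
follows from $a_i(p)\le p/(1+p)$ and
\[
\frac{(1+p)(1+p+\kappa)}{p}=2+\kappa+p+\frac{1+\kappa}{p}\ge(1+\sqrt{1+\kappa})^2
\qquad(p>0).
\]

If $p=\infty$, then for each $N$ we have $\sigma_j|x_j|\le\sigma_j^N$ for all large $j$.
By~\eqref{triv} with $M=\{v_j\}^\perp$, we get $\E_i(\sigma_j^N)\ge\sigma_j$. Hence
$\ord\E_i=0$.

Finally, let $|x_j|\asymp\sigma_j^pj^{-1/2}$. Since $\kappa<\infty$, the series
$\sum_j\sigma_j^{2\epsilon}/j$ converges exactly when $\epsilon>0$, so the smoothness index
is $p$. As $\sigma_j|x_j|=\sigma_j^{1+p+\kappa+o(1)}$, the first formula in~\eqref{simple}
gives $\lim_\ell h_\ell\le\delta^{1/(1+p+\kappa)+o(1)}$, uniformly for all
data~\eqref{noise}. By Lemma~\ref{lem:psi}(b), $\psi_i(t)\le t^{a_i(p)+o(1)}$ for finite
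$i$, and~\eqref{up} yields the reverse inequality. For $i=\infty$, we use any fixed number
of iterations that exceeds $p/2$.
\end{proof}

Beyond $p=\sqrt{1+\kappa}$, additional smoothness lowers the bound. The reason is that
smaller Fourier coefficients can be removed by less noise. Under the source condition
$\xd=T^*Tw$, we have $p\ge2$, and Theorem~\ref{thm:sa} gives $\ord\E_i\le2/9$.

\subsection{Random noise and Golub-Kahan bidiagonalization}
In the proofs above, the direction of the noise changes with $\delta$. This is not
necessary. As in the experiments of~\cite{BDFR}, we now draw one Gaussian vector and scale
it to the prescribed level. Let $\X$ be real, and let
\begin{equation}\label{gauss}
\yd=y+\delta\,\frac{\xi}{\|\xi\|},\qquad \xi=\sum_js_jg_jv_j ,
\end{equation}
where the $g_j$ are independent standard normal variables, $s_j>0$, $\sum_js_j^2<\infty$,
and $s_j=j^{-1/2+o(1)}$. An example is $s_j=1/(\sqrt j\,\log(j+1))$. The exponent $1/2$ is
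the smallest one that is compatible with $\xi\in\X$; in this sense the noise is nearly
white. Let $\E_i^\xi(\delta)$ be defined as $\E_i(\delta)$, with the data~\eqref{gauss} in
place of the supremum.

\begin{teo}\label{thm:rand}
Let $T$ be self-adjoint on a real space, let \eqref{H2} and \eqref{H3} hold, and let
$i\in\N\cup\{\infty\}$. Assume that $0<p<\infty$ and that $x_j\neq0$ for all $j$. Then,
almost surely,
\[
\ord\E_i^\xi\le\frac{a_i(p)}{1+p}\le\frac14 .
\]
If the nonzero eigenvalues are simple and $|x_j|\asymp\sigma_j^pj^{-1/2}$, then the first
inequality is almost surely an equality. In this case, $p=1$ gives the order $1/4$ for
every $i$.
\end{teo}

\begin{proof}
Let $j_k$ be the indices in~\eqref{bad1}. They are deterministic, and we may assume that
they are distinct. Put $y_j\coloneqq\langle y,v_j\rangle\ne0$. The events
$\{g_{j_k}\operatorname{sign}y_{j_k}\le-1\}$ are independent and have the same positive
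probability, so almost surely infinitely many of them occur. For such an index $j=j_k$, the
number $\delta\coloneqq-y_j\|\xi\|/(s_jg_j)$ is positive, and the data~\eqref{gauss} at this
level are orthogonal to $v_j$. Since $s_j=\sigma_j^{\kappa+o(1)}$, we obtain
from~\eqref{bad1} that
\[
\delta\le\|\xi\|\,|y_j|/s_j\le\sigma_j^{1+p+o(1)} .
\]
In particular, $\delta\to0$, and $\delta\le\sigma_j$ for large $k$. Thus \eqref{bad2}
applies and gives $\E_i^\xi(\delta)\ge\delta^{a_i(p)/(1+p)+o(1)}$ along these levels.

For the case of equality, recall that $|g_j|=O(\sqrt{\log j})$ almost surely. If
$\yd\perp v_j$, then
\[
\delta=\frac{\|\xi\|\,|y_j|}{s_j|g_j|}\ge\sigma_j^{1+p+o(1)},
\]
and $j\to\infty$ as $\delta\searrow0$. By~\eqref{simple},
$\lim_\ell h_\ell\le\delta^{1/(1+p)+o(1)}$. We conclude with~\eqref{up}, as in the proof of
Theorem~\ref{thm:sa}.
\end{proof}

The unfavorable noise levels in this proof form a random sequence that tends to zero, and a
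level fixed in advance belongs to it with probability zero. Theorem~\ref{thm:rand}
therefore concerns almost sure rates. It makes no statement about rates in probability.

The iterated Golub-Kahan-Tikhonov method of~\cite[Section~5]{BDFR2} applies to operators
$T\colon\X\to\Y$ between different Hilbert spaces. It is given by \eqref{iAT} and
\eqref{rule}, where $P_\ell$ now projects onto $\K_\ell(T^*T,T^*\yd)$.

\begin{coro}\label{cor:gk}
Let $T\colon\X\to\Y$ be compact, with singular system $Tv_j=\sigma_ju_j$, and let
\eqref{H2} and \eqref{H3} hold. Then Theorems~\ref{thm:sa} and~\ref{thm:rand} hold for the
iterated Golub-Kahan-Tikhonov method without the assumption that $T$ is self-adjoint. Here
simple singular values replace simple eigenvalues, and $u_j$ replaces $v_j$
in~\eqref{gauss}.
\end{coro}

\begin{proof}
Appendix~\ref{app:err} establishes Proposition~\ref{prop:two} for arbitrary projectors of
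finite rank and for different spaces. The only other properties of the method that the two
proofs use are \eqref{miss} and the first formula in~\eqref{simple}. Since $T^*T$ is
self-adjoint and $\langle T^*\yd,v_j\rangle=\sigma_j\langle\yd,u_j\rangle$, both hold when
the data are expanded in the $u_j$.
\end{proof}

\begin{rmk}
Lemma~\ref{alem:low} only requires that the left-hand side of~\eqref{rule} be at least
$(Eh_\ell+\delta)^2$ for some fixed $E>0$. Hence all our lower bounds for the error remain
valid, with other constants, if $0<E<\|\xd\|$ or if $h_\ell$ is replaced by an upper
estimate. They also remain valid if $E$ is replaced by $D\|x_i^{\delta,\ell}\|$ with a
constant $D>0$, as is suggested in~\cite{BDFR}. Indeed, this number is at least $D/2$ unless
the error exceeds $1/2$.
\end{rmk}

\section{Examples}\label{sec:ex}
The rates in this section are obtained analytically.

\begin{exmp}
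Let $T$ be the solution operator of $-u''=x$, $u(0)=u(1)=0$, on $L^2(0,1)$. Its eigenvalues
$\sigma_j=(\pi j)^{-2}$ are simple, and $\kappa=1/4$. By Theorem~\ref{thm:sa}, the largest
order that any solution can have is $36-16\sqrt5\approx0.2229$, for every $i$.

Let $\xd=T^kz$ with $z(t)=t$, so that $|x_j|\asymp j^{-2k-1}$ and
$\tau(t)\asymp t^{k+1/4}$. Then $h_*(\delta)\asymp\delta^{2/(2k+3)}$ by~\eqref{simple}. If
$2i>k$, Lemma~\ref{lem:psi} and Theorem~\ref{thm:exact} give, for small $\delta$,
\[
\psi_i(\delta)\asymp\delta^{\frac{4k+1}{4k+5}},\qquad
\E_i(\delta)\asymp\delta^{\frac{2(4k+1)}{(4k+5)(2k+3)}} .
\]
Table~\ref{tab} lists the first few exponents.
\end{exmp}

\begin{table}[ht]
\centering
\caption{Example 1 - Worst-case orders of convergence for $\xd=T^kz$ and $i\ge2$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
$k$ & 0 & 1 & 2 & 3\\
\midrule
iterated Tikhonov & 0.200 & 0.556 & 0.692 & 0.765\\
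iAT with the rule \eqref{rule} & 0.133 & 0.222 & 0.198 & 0.170\\
\bottomrule
\end{tabular}
\end{table}

\begin{exmp}
Let $(Tx)(t)=\int_0^tx(s)\,ds$ on $L^2(0,1)$, and let $\xd(t)=\cos(\pi t/2)$, which is a
right singular function. The invariant subspaces are exactly the spaces $M=L^2(a,1)$,
$0\le a\le1$; see~\cite{Don}. We have $\sqrt{a(1-a)}\le h_M\le\sqrt a$ and
$\delta_M\asymp a^{3/2}$. Hence $h_*(\delta)\asymp\delta^{1/3}$ and
$\E_i(\delta)\asymp\delta^{2i/(6i+3)}$ for small $\delta$.
\end{exmp}

\begin{exmp}
A separable blur that acts alike in both directions has a matrix $T=B\otimes B$. Let $B$ be
symmetric, with eigenvalues $|\mu_1|\ge|\mu_2|\ge\dots$. Then $\mu_1\mu_2$ is a multiple
eigenvalue of $T$, so every $\yd$ is orthogonal to one of its eigenvectors. By \eqref{miss}
and \eqref{up}, the relative error in exact arithmetic is at least $|\mu_2/\mu_1|$, for all
data, all $\ell$, and all $i$.
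\end{exmp}

The small errors that are reported in~\cite[Section~5]{BDFR} for large $i$ do not test these
bounds. For fixed data and $\ell$, the root of~\eqref{rule} increases with $i$, because the
left-hand side increases with $\alpha$ and decreases with $i$. The values tabulated there
decrease instead. For $i=200$, $500$, and $1000$, most of them are close to $5.86$, $2.03$,
and $1.43$, respectively, that is, to $10^{308/(2i+1)}$. This suggests that they were
determined by overflow of $\alpha^{2i+1}$. We have not examined the code.

\section{Conclusion and extensions}\label{sec:end}
With the rule~\eqref{rule}, the iAT method behaves in the worst case like iterated Tikhonov
regularization at the noise level $\delta+\|\xd\|h_*(\delta)$. For compact operators of
infinite rank, this level is never $O(\delta)$. The saturation exponent is $2i/(4i+1)$ in
general and $i/(2i+1)$ for solutions in $\Range(T^*)$, and it is at most $1/4$ for
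self-adjoint operators that satisfy~\eqref{H3}. These limits persist for every choice of
$\ell$ and of the constants $E>0$ and $C\ge1$. Better worst-case rates thus require a
different rule or a different subspace. We do not know the saturation exponent for nonnormal
operators whose singular values have a prescribed polynomial decay. The effect of round-off
errors, which can reintroduce a missing eigenvector, also remains to be quantified.

\appendix
\section{Appendix}\label{sec:app}
\numberwithin{equation}{section}
\setcounter{equation}{0}
We assume~\eqref{H1} throughout this appendix.

\subsection{Error estimates}\label{app:err}
Let $T\colon\X\to\Y$, and let $P$ be any orthogonal projector of finite rank in $\X$. Put
$A\coloneqq TP$ and $h\coloneqq\|T-A\|\le1$, and let $\Rp$ be the orthogonal projector onto
$\Range(A)$. Let $\delta_0\coloneqq\|\yd-y\|\le\delta$, and define
\[
S_\alpha\coloneqq\alpha(A^*A+\alpha I)^{-1},\qquad
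G_\alpha\coloneqq\alpha(AA^*+\alpha I)^{-1},\qquad
L_\alpha\coloneqq\frac1\alpha\sum_{k=1}^iS_\alpha^kA^* .
\]
Then $L_\alpha A=I-S_\alpha^i$ and $AL_\alpha=I-G_\alpha^i$. Moreover,
$L_\alpha L_\alpha^*=(I-S_\alpha^i)\,\alpha^{-1}\sum_kS_\alpha^k$, so that
$\|L_\alpha\|\le\sqrt{i/\alpha}$. We write
\[
x_\alpha\coloneqq L_\alpha\yd,\quad e_\alpha\coloneqq x_\alpha-\xd,\quad
\eta\coloneqq\Rp\yd-A\xd,\quad \rho(\alpha)\coloneqq\|G_\alpha^{i+1/2}\Rp\yd\| .
\]
The left-hand side of~\eqref{rule} is $\rho(\alpha)^2$. Since $L_\alpha=L_\alpha\Rp$, we have
\begin{equation}\label{ids}
e_\alpha=L_\alpha\eta-S_\alpha^i\xd,\qquad
G_\alpha^i\Rp\yd=\Rp\yd-Ax_\alpha=\eta-Ae_\alpha .
\end{equation}
From $\eta=\Rp(\yd-y+T(I-P)\xd)$ and $x_\alpha\in\Range(P)$, we obtain
\begin{equation}\label{eta}
\|\eta\|\le\delta_0+h\|(I-P)\xd\|\le\delta_0+h\min\{1,\|e_\alpha\|\}.
\end{equation}
Thus, when the error is small, the actual perturbation caused by the projection is much
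smaller than the allowance $Eh$ in the rule. This is the source of the lower bounds.

We also need the identity
\begin{equation}\label{split}
T^*T-A^*A=A^*(T-A)+(T-A)^*T .
\end{equation}
With the resolvent identity and the bound
$\|B(B^*B+\alpha I)^{-1}\|\le1/(2\sqrt\alpha)$, valid for every bounded $B$, it gives
$\|S_\alpha-\alpha(T^*T+\alpha I)^{-1}\|\le h/\sqrt\alpha$. Both operators are
contractions, so
\begin{equation}\label{pert}
\bigl|\,\|S_\alpha^i\xd\|-b(\alpha)\bigr|\le ih/\sqrt\alpha .
\end{equation}

\begin{alem}\label{alem:low}
Let $E>0$, and let $\alpha\in(0,\infty)$ satisfy $\rho(\alpha)\ge Eh+\delta$. Then
$\|e_\alpha\|\ge Eh$. If $\delta_0\le h$, then
\[
\|e_\alpha\|\ge c\,\psi_i(h+\delta)
\qquad\text{and, when $h>0$,}\qquad
\|e_\alpha\|\ge c'\,\frac{\min\{\tau(t),h/t\}}{\sqrt{\log(2/h)}}\quad\text{for all }t>0,
\]
with positive constants $c=c(i,E)$ and $c'=c'(E)$.
\end{alem}

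\begin{proof}
Write $\Delta\coloneqq\|e_\alpha\|$. By~\eqref{ids} and $Ax_\alpha=Tx_\alpha$, we have
\[
Eh+\delta\le\rho(\alpha)\le\|\Rp(\yd-Tx_\alpha)\|\le\delta+\Delta ,
\]
which is the first claim.

Now let $\delta_0\le h$. Since $\psi_i\le1$ and $\tau\le1$, we may assume that
$\Delta\le E/2$. Then \eqref{eta} gives
\begin{equation}\label{gap}
\|\eta\|\le2h,\qquad \rho(\alpha)-\|\eta\|\ge\frac E2h+(\delta-\delta_0).
\end{equation}
By~\eqref{ids} and $\|G_\alpha^{1/2}A\|\le\sqrt\alpha$, we have
$\rho(\alpha)\le\|\eta\|+\sqrt\alpha\,\Delta$. As $h+\delta\le2h+(\delta-\delta_0)$, it
follows that
\begin{equation}\label{alpha}
\sqrt\alpha\,\Delta\ge\frac E2h+(\delta-\delta_0)\ge m(h+\delta),\qquad
m\coloneqq\min\{E/4,1\}.
\end{equation}
The first identity in~\eqref{ids} yields
\begin{equation}\label{bias}
\|S_\alpha^i\xd\|\le\Delta+2h\sqrt{i/\alpha}.
\end{equation}
Combining \eqref{pert}, \eqref{bias}, and \eqref{alpha}, we obtain the second claim:
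\[
\psi_i(h+\delta)\le b(\alpha)+\frac{h+\delta}{\sqrt\alpha}
\le\Delta+(i+2\sqrt i+1)\frac{h+\delta}{\sqrt\alpha}
\le\Bigl(1+\frac{(\sqrt i+1)^2}{m}\Bigr)\Delta .
\]

For the last claim, note that $\Delta\ge Eh>0$. Put $u\coloneqq i/\alpha$ and
$s\coloneqq Eh/(4\Delta)$. By~\eqref{alpha}, $s^2\le\alpha$, and hence
$(1+s^2/\alpha)^{-i}\le\exp(-us^2/2)$. Let $F$ be the spectral projector of $AA^*$ for
$[0,s^2]$. Using \eqref{ids}, $\|FA\|\le s$, and $\|\yd\|\le2$, we get
\[
\rho(\alpha)\le\|F(\eta-Ae_\alpha)\|+\|(I-F)G_\alpha^i\Rp\yd\|
\le\|\eta\|+\frac{Eh}4+2\exp(-us^2/2).
\]
By~\eqref{gap}, this implies $\exp(-us^2/2)\ge Eh/8$, that is,
\begin{equation}\label{hu}
h\sqrt u\le\frac{4\Delta}{E}\sqrt{2\log\frac8{Eh}} .
\end{equation}
Next, we insert~\eqref{split} into Duhamel's formula
\[
e^{-uA^*A}-e^{-uT^*T}=\int_0^ue^{-(u-v)A^*A}(T^*T-A^*A)e^{-vT^*T}\,dv .
\]
Since $\|Be^{-vB^*B}\|\le1/(2\sqrt v)$ for every bounded $B$, the difference has norm at
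most $2h\sqrt u$. Furthermore, $e^{-u\mu}\le(1+\mu/\alpha)^{-i}$ for $\mu\ge0$.
With~\eqref{bias}, we find
\[
\|e^{-uT^*T}\xd\|\le\|S_\alpha^i\xd\|+2h\sqrt u\le\Delta+4h\sqrt u .
\]
If $t\sqrt u\le1$, then $\tau(t)\le3\|e^{-uT^*T}\xd\|$. If $t\sqrt u>1$, then
$h/t\le h\sqrt u$. In either case $\min\{\tau(t),h/t\}\le3\Delta+12h\sqrt u$,
and~\eqref{hu} completes the proof.
\end{proof}

The upper bound adapts known arguments. Its first step is the monotonicity property
of~\cite{TH}, which also appears in~\cite[Appendix~A.2]{BDFR}. For an exactly known operator,
optimality properties of this kind go back to~\cite{Gf,RH}.

\begin{alem}\label{alem:up}
Let $E,C\ge1$ and $\varepsilon\coloneqq Eh+C\delta$. Let $\alpha$ solve
$\rho(\alpha)=\varepsilon$ if $\varepsilon<\|\Rp\yd\|$, and let $\alpha=\infty$ and
$x_\alpha=0$ otherwise. Then $\|e_\alpha\|\le K\psi_i(h+\delta)$ with $K=K(i,E,C)$.
\end{alem}

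\begin{proof}
By~\eqref{eta}, $\|\eta\|\le\varepsilon$. In view of~\eqref{pert}, it suffices to show that,
for every $\beta>0$,
\begin{equation}\label{goal}
\|e_\alpha\|\le2^i\|S_\beta^i\xd\|+(3+\sqrt i)\,\varepsilon/\sqrt\beta .
\end{equation}
Let $\beta\ge\alpha$. We have $dx_\beta/d\beta=-i\beta^{-2}A^*G_\beta^{i+1}\Rp\yd$, and
$\rho$ is increasing. By~\eqref{ids},
\[
\frac12\frac{d}{d\beta}\|e_\beta\|^2
=\frac{i}{\beta^2}\operatorname{Re}\langle G_\beta^i\Rp\yd-\eta,G_\beta^{i+1}\Rp\yd\rangle
\ge\frac{i}{\beta^2}\rho(\beta)\bigl(\rho(\beta)-\varepsilon\bigr)\ge0 .
\]
Hence $\|e_\alpha\|\le\|e_\beta\|\le\|S_\beta^i\xd\|+\varepsilon\sqrt{i/\beta}$.

Let $\beta<\alpha\le\infty$, with the conventions $S_\infty=I$, $G_\infty=I$, and
$L_\infty=0$. Then
\[
\|AS_\alpha^{i+1/2}\xd\|=\|G_\alpha^{i+1/2}(\Rp\yd-\eta)\|\le2\varepsilon .
\]
We split the spectrum of $A^*A$ at $\beta$ and use the inequalities
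\[
(1+\mu/\alpha)^{-i}\le
\begin{cases}
2^i(1+\mu/\beta)^{-i}&\text{if }\mu\le\beta,\\
\sqrt{2/\beta}\,\sqrt\mu\,(1+\mu/\alpha)^{-i-1/2}&\text{if }\mu>\beta .
\end{cases}
\]
They give $\|S_\alpha^i\xd\|\le2^i\|S_\beta^i\xd\|+3\varepsilon/\sqrt\beta$. Since
$\|L_\alpha\eta\|\le\varepsilon\sqrt{i/\beta}$, inequality~\eqref{goal} follows
from~\eqref{ids}.
\end{proof}

\subsection{Invariant subspaces close to the data}
We use the following theorem: every compact operator on an infinite-dimensional Banach space
has a closed invariant subspace other than $\{0\}$ and the whole space. It is due to
Aronszajn and Smith~\cite{AS} for complex scalars; see Hooker~\cite{Ho} for real scalars.

\begin{alem}\label{alem:inv}
Let $T\colon\X\to\X$ be compact and of infinite rank. For every $\epsilon>0$, there is an
invariant subspace $M$ with $h_M>0$ and $\delta_M<\epsilon$.
\end{alem}

\begin{proof}
Observe that $h_M=0$ if and only if $M\supset\ker(T)^\perp$. Let $\K$ be the closed span of
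$y,Ty,T^2y,\dots$. If $h_\K>0$, we take $M=\K$. Otherwise $\K\supset\ker(T)^\perp$, so $\K$
is infinite-dimensional and contains $\xd$. An invariant subspace $M\subset\K$ with $h_M=0$
contains $\xd$, hence $y$, and therefore equals $\K$. It thus suffices to find an invariant
$M\subsetneq\K$ with $\delta_M<\epsilon$. Suppose that there is none.

As $y=T\xd\in T\K$, the set $T\K$ is dense in $\K$, and so is $T^2\K$. Choose $z\in\K$ and
$\theta\in(0,1)$ with
\[
\|y-T^2z\|<\epsilon/2,\qquad 3\theta\|z\|<\epsilon/2 .
\]
The Riesz projector of $T|_\K$ for the eigenvalues of modulus at least $\theta$ splits $\K$
into a direct sum of invariant subspaces $F$ and $F'$, where $\dim F<\infty$ and $T|_{F'}$
has spectral radius less than $\theta$. For real scalars, we use the complexification; the
projector is real because the set of these eigenvalues is closed under conjugation.

Consider the invariant subspaces $M$ with $F\subset M\subsetneq\K$. This family contains
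$F$. Each member has distance at least $\epsilon$ from $y$, and so does the closure of the
union of any chain of members. This closure therefore belongs to the family, and Zorn's lemma
provides a maximal member $M$.

Let $N\coloneqq\K\ominus M$ and $T_N\coloneqq P_NT|_N$. If $N'\subset N$ is invariant under
$T_N$, then $M\oplus N'$ is invariant under $T$. By maximality, the compact operator $T_N$
has no nontrivial invariant subspace. The theorem quoted above shows that $\dim N<\infty$,
and linear algebra then gives $\dim N\le2$.

On $\K$ we have $P_NT^k=T_N^kP_N$ for all $k$, and $P_NF'=N$ because $F\subset M$. Hence the
spectral radius of $T_N$ is less than $\theta$. The Cayley-Hamilton theorem and
$\|T_N\|\le1$ yield $\|T_N^2\|\le2\theta+\theta^2\le3\theta$. Consequently,
\[
\delta_M=\|P_Ny\|\le\|y-T^2z\|+\|T_N^2P_Nz\|<\epsilon ,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
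The function $b$ is nondecreasing. Therefore $\psi_i(t)\ge\min\{b(s^2),t/s\}$ for all $s>0$.
We have $b(s^2)\ge2^{-i}\tau(s)$, and $b(s^2)\ge2^{-i}s^{2i}$ if $s\le1$. The first bound
gives the second inequality in (a). The second bound, with $s=t^{1/(2i+1)}$, gives the first
one.

If $\tau(t)=O(t^s)$ with $s<2i$, then a dyadic decomposition of the spectrum shows that
\[
b(\alpha)\le\tau(\sqrt\alpha)+\sum_{k\ge0}4^{-ik}\tau(2^{k+1}\sqrt\alpha)=O(\alpha^{s/2}).
\]
If $\xd\in\Range((T^*T)^i)$, then $b(\alpha)=O(\alpha^{s/2})$ holds with $s=2i$. The choice
$\alpha=t^{2/(s+1)}$ proves (b).

Under the hypothesis of (c), there are $t_k\searrow0$, $\alpha_k>0$, and $K>0$ such that
$b(\alpha_k)+t_k/\sqrt{\alpha_k}\le Kt_k^q$. Then
$\alpha_k\ge\beta_k\coloneqq K^{-2}t_k^{2/(2i+1)}$, and so
$b(\beta_k)\le Kt_k^q=K^{2i+1}\beta_k^i$. Thus $\|(T^*T+\beta_kI)^{-i}\xd\|$ stays bounded
as $\beta_k\searrow0$. By monotone convergence, $\xd\in\Range((T^*T)^i)$. \qed

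\end{document}
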